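\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\step}[2]{\medskip\noindent\textbf{\emph{Step #1.}} \emph{#2}\ }

\begin{document}
\title{Risk Sensitivity and Uniqueness in Nonzero-sum Stochastic Differential Games with Unbounded Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a two-player risk-sensitive stochastic differential game with unbounded coefficients has only one Nash equilibrium point. The diffusion matrix is constant and invertible, the control sets are compact, and the static game of the Hamiltonians has a unique equilibrium. The costs grow at most like $|x|^\gamma$, $1<\gamma<2$. The drift is a Lipschitz function plus a controlled part growing at most like $|x|^\alpha$, $0\le\alpha\le1$, and corresponding Lipschitz conditions are imposed. In dimension at least two, we prove that all such games have a unique equilibrium if and only if both risk parameters are nonzero and $\gamma+4\alpha\le2$. Sufficiency holds in every dimension, among all path-dependent controls. When the condition fails, some smooth game has a continuum of equilibria. We also give a game with bounded drift whose equilibrium cost jumps as the risk parameter crosses zero. The main tool is a gradient estimate, with a logarithmic loss, for the associated multidimensional quadratic backward equation.
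\end{abstract}

\noindent\textbf{Keywords}: risk-sensitive; nonzero-sum stochastic differential games; uniqueness of Nash equilibrium points; backward stochastic differential equations.

\medskip
\noindent\textbf{AMS subject classification:} 49N70; 91A15; 60H10; 35K55.

\section{Introduction}

Two players act, through adapted controls $u$ and $v$, on the drift of a diffusion
\[
dx_t=f(t,x_t,u_t,v_t)\,dt+\sigma\,dB_t,\qquad t\le T .
\]
Player $i$ pays $G^i=\int_0^Th_i(s,x_s,u_s,v_s)ds+g^i(x_T)$ and minimizes the certainty equivalent
\[
\varrho^i(u,v)=\theta_i^{-1}\log\E\big[e^{\theta_iG^i}\big].
\]
The player is risk-averse if $\theta_i>0$ and risk-seeking if $\theta_i<0$. In the risk-neutral case $\theta_i=0$ one sets $\varrho^i=\E[G^i]$. A \emph{Nash equilibrium point} (NEP) is a pair of controls from which neither player gains by deviating alone.

El Karoui and Hamad\`ene \cite{EKH} constructed NEPs for bounded coefficients by means of backward stochastic differential equations (BSDEs), following the risk-neutral work \cite{HLP}. Hamad\`ene and Mu \cite{HM} extended this to a drift of linear growth and costs of growth $|x|^\gamma$ with $1<\gamma<2$. For existence the value of the risk parameter is immaterial, and they normalize it to one. Their equilibrium is the limit of a subsequence of solutions of truncated equations. Is it the only one? We assume throughout that the static game played with the Hamiltonians has a unique equilibrium, Lipschitz in the adjoint variables, so that any multiplicity has a dynamic origin.

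The known uniqueness results do not answer this question. For scalar quadratic equations with unbounded data they rest on convexity of the generator \cite{BH} or on a relaxed form of it \cite{FHT1}. The paper \cite{FHT1} also uses a strictly quadratic term to improve the integrability of $Z$, an idea close to ours. The system of a game is not convex, and its $i$-th equation contains products of $Z^i$ with functions of $Z^j$. Xing and \v Zitkovi\'c \cite{XZ} solve Markovian systems with such terms and subquadratic terminal data, but their uniqueness theorem \cite[Theorem 2.9]{XZ} concerns bounded solutions and generators controlled uniformly in $x$. For diagonally quadratic systems and for systems with unbounded terminal data, see also \cite{HT,FHT2,FHT3}. Recently Wang \cite{W} found multiple equilibria in a game with unbounded controls and path-dependent bounded terminal payoffs. The multiplicity found below occurs for smooth Markovian data and compact control sets.

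Here is the answer. Let $\sigma$ be constant, let the drift be a Lipschitz function plus a controlled part of growth $|x|^\alpha$, and let the costs have growth $|x|^\gamma$, $1<\gamma<2$. The precise Assumptions (A1)--(A3) are in Section 2.
\begin{itemize}
\item If $\theta_1\theta_2\ne0$ and $\gamma+4\alpha\le2$, there is exactly one NEP among all adapted controls (Theorem \ref{th:unique}). No growth condition is put on $\nabla g^i$, and the running costs need only be measurable in $(t,x)$.
\item In every other case, in dimension at least two, some smooth game of the class has a continuum of NEPs (Theorem \ref{th:many} and Corollary \ref{cor:iff}). With a controlled drift of linear growth, this can happen even for bounded costs.
\item In dimension at least two there is a smooth game with bounded drift in which arbitrarily small risk aversion and arbitrarily small risk seeking give equilibrium costs that stay a fixed distance apart (Theorem \ref{th:jump}).
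\end{itemize}
Thus, when the controlled drift is bounded, any nonzero risk parameters give uniqueness on the whole range $1<\gamma<2$ of \cite{HM}, whereas a risk-neutral player can destroy it anywhere in that range. The familiar expansion $\varrho^i\approx\E[G^i]+\frac{\theta_i}2\mathrm{Var}(G^i)$ holds for fixed controls, but it can fail to describe the equilibrium even at order zero.

Let us explain the threshold informally. A change in the continuation values changes the controls, and each player's control affects the other's cost. This carries perturbations through the state space at a speed of order $|x|^{2\alpha}|Z|$. If the speed is sufficiently superlinear, a perturbation can arrive from infinity in finite time, as for the Kolmogorov equation of an explosive diffusion \cite{Kh}, although the state itself never explodes. For a risk-neutral player $|Z|$ can be of order $|x|^\gamma$. We show that a nonzero risk parameter reduces this to $|x|^{\gamma/2}\log|x|$. The square root is that of Hamilton's estimate for the heat equation \cite{Ham}. The logarithm and the dyadic argument leading to it are a viscous counterpart of the velocity bound of Khanin, Khmelev and Sobolevskii \cite{KKS} for Lagrangian minimizers. On the critical line $\gamma+4\alpha=2$ the speed is $|x|\log|x|$. Its reciprocal is still not integrable, and an argument in the spirit of T\"acklind's uniqueness theorem \cite{Ta} applies.

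Section 2 describes the game. In Section 3 we identify all NEPs with solutions of a BSDE and construct a Markovian one. Section 4 contains the gradient estimate and the uniqueness theorem. Section 5 is devoted to the examples.

\section{Statement of the risk-sensitive game}

Let $B$ be an $m$-dimensional Brownian motion on $(\Omega,\cF,\bp)$, with augmented filtration $(\cF_t)_{t\le T}$. We write $\jb x=(1+|x|^2)^{1/2}$, and $\bB_R$ for the open ball of radius $R$ centred at $0$. The letter $C$ denotes constants that may change from line to line. A constant invertible $\sigma$ is removed by the substitution $x\mapsto\sigma^{-1}x$, which preserves the assumptions below. So we take $\sigma=I$ and $X_t=x_0+B_t$.

Let $U_1,U_2$ be compact metric spaces and let $d$ be the sum metric on $U=U_1\times U_2$. The set $\cM$ of \emph{admissible controls} consists of all progressively measurable $U$-valued processes $a=(u,v)$, identified when they agree $dt\otimes d\bp$-a.e. A control of the form $a(t,X_t)$ with $a$ Borel is called \emph{Markovian}.

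Fix $\alpha\in[0,1]$ and $\gamma\in[0,2)$. All coefficients are Borel, and the following bounds are uniform in $t\in[0,T]$, $x\in\R^m$, $a,a'\in U$ and $i=1,2$.

\medskip\noindent\textbf{Assumption (A1).} The drift is $f(t,x,a)=b(t,x)+\tilde f(t,x,a)$, where $b(t,0)$ is bounded, $b$ is Lipschitz in $x$ with constant $C_b$, and
\[
|\tilde f(t,x,a)|\le C\jb x^\alpha,\qquad|\tilde f(t,x,a)-\tilde f(t,x,a')|\le C\jb x^\alpha d(a,a').
\]

\noindent\textbf{Assumption (A2).} The functions $g^i$ are locally Lipschitz, and
\[
|h_i(t,x,a)|+|g^i(x)|\le C\jb x^\gamma,\qquad|h_i(t,x,a)-h_i(t,x,a')|\le C\jb x^{1-\alpha}d(a,a').
\]

For $a\in\cM$, let $\bp^a$ have density $\exp\big(\int_0^Tf_s\,dB_s-\frac12\int_0^T|f_s|^2ds\big)$, where $f_s=f(s,X_s,a_s)$. Since $f$ has linear growth, $\bp^a$ is a probability and $B^a=B-\int_0^\cdot f_sds$ is a $\bp^a$-Brownian motion \cite[Section 3.5]{KS}. Given $\theta_1,\theta_2\in\R$, put
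\[
G^i_a=\int_0^Th_i(s,X_s,a_s)ds+g^i(X_T),\qquad\varrho^i(a)=\theta_i^{-1}\log\E^a\big[e^{\theta_iG^i_a}\big],
\]
with $\varrho^i(a)=\E^a[G^i_a]$ if $\theta_i=0$. The pair $(u^*,v^*)$ is a NEP if
\[
\varrho^1(u^*,v^*)\le\varrho^1(u,v^*)\quad\text{and}\quad\varrho^2(u^*,v^*)\le\varrho^2(u^*,v)\qquad\text{for all }(u,v)\in\cM .
\]
The Hamiltonians are $H_i(t,x,p,a)=p\cdot f(t,x,a)+h_i(t,x,a)$. We strengthen the generalized Isaacs condition as follows.

\medskip\noindent\textbf{Assumption (A3).} For every $(t,x)$ and $z=(z^1,z^2)\in\R^{2m}$, the static game with costs $H_i(t,x,z^i,\cdot)$ has exactly one pure Nash equilibrium $a^*(t,x,z)$. The map $a^*$ is Borel, and
\[
d\big(a^*(t,x,z),a^*(t,x,z')\big)\le C\jb x^\alpha|z-z'| .
\]

\begin{remark}\label{rem:std}\rm
The basic example has compact convex sets $U_i$ in Euclidean spaces and
\[
\tilde f=A_1(t,x)u+A_2(t,x)v,\qquad h_i=\ell_i(t,x)+c_i(u,v),
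\]
where $|A_i|\le C\jb x^\alpha$, $|\ell_i|\le C\jb x^\gamma$, the $c_i$ are $C^1$, and $(\nabla_uc_1,\nabla_vc_2)$ is strongly monotone. For instance, $c_1=\frac12|u|^2$ and $c_2=\frac12|v|^2$. The static equilibrium then solves a strongly monotone variational inequality, which gives (A3). All the examples of Section 5 have this form.
\end{remark}

\section{Nash equilibrium points and BSDEs}

Assumptions (A1)--(A3) are in force in this section.

\begin{lemma}\label{lem:mom}
Suppose that $d\xi_s=F_sds+dW_s$ on $[t,T]$, where $W$ is a Brownian motion for a filtration $(\cF_s)$ and $|F_s|\le C\jb{\xi_s}$. Then, for every $q>0$,
\begin{equation}\label{eq:mom}
\sup_{s\in[t,T]}\jb{\xi_s}\le C\Big(\jb{\xi_t}+\sup_{s\in[t,T]}|W_s-W_t|\Big),\qquad
\E\Big[e^{q\sup_{s\in[t,T]}\jb{\xi_s}^\gamma}\,\Big|\,\cF_t\Big]\le e^{C_q\jb{\xi_t}^\gamma}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound is Gronwall's lemma. The second follows because the supremum of $|W_s-W_t|$ is independent of $\cF_t$ and has Gaussian tails, while $\gamma<2$.
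\end{proof}

For $a\in\cM$ and $i=1,2$, consider
\begin{equation}\label{eq:bsde}
Y^i_t=g^i(X_T)+\int_t^T\Big\{H_i(s,X_s,Z^i_s,a_s)+\frac{\theta_i}2|Z^i_s|^2\Big\}ds-\int_t^TZ^i_s\,dB_s .
\end{equation}
A \emph{solution} is a progressively measurable pair $(Y,Z)$ satisfying \eqref{eq:bsde}, with $\int_0^T|Z_s|^2ds<\infty$ and $|Y_t|\le C\jb{X_t}^\gamma$ for a deterministic $C$. The next statement is the verification argument of \cite{EKH,HM}, together with its converse.

\begin{proposition}\label{prop:bsde}
For every $a\in\cM$, equation \eqref{eq:bsde} has a solution. Any solution satisfies $Y^i_0=\varrho^i(a)$, and $a$ is a NEP if and only if
\begin{equation}\label{eq:fix}
a_t=a^*(t,X_t,Z_t)\qquad dt\otimes d\bp\text{-a.e.}
\end{equation}
\end{proposition}

\begin{proof}
Let $I_i(y)=\int_0^ye^{\theta_is}ds$. This function is increasing, and $\E^a[I_i(G^i_a)]=I_i(\varrho^i(a))$. Define $Y^i$ by
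\[
I_i\Big(Y^i_t+\int_0^th_i(s,X_s,a_s)ds\Big)=\E^a[I_i(G^i_a)\,|\,\cF_t].
\]
Thus $Y^i_t$ is the conditional certainty equivalent of the cost remaining after $t$. By \eqref{eq:mom} and Jensen's inequality, $|Y^i_t|\le C\jb{X_t}^\gamma$. Martingale representation with respect to $B^a$ and It\^o's formula give \eqref{eq:bsde}.

Now take any solution and any $a'\in\cM$. Put $S_t=Y^i_t+\int_0^th_i(s,X_s,a'_s)ds$. Then
\[
dI_i(S_t)=e^{\theta_iS_t}\big(\Delta_t\,dt+Z^i_t\,dB^{a'}_t\big),\qquad\Delta_t=H_i(t,X_t,Z^i_t,a'_t)-H_i(t,X_t,Z^i_t,a_t),
\]
and $\sup_t|I_i(S_t)|$ is $\bp^{a'}$-integrable by \eqref{eq:mom}. Whenever $\Delta$ has a constant sign, localization therefore gives
\[
I_i(\varrho^i(a'))-I_i(Y^i_0)=\E^{a'}\int_0^Te^{\theta_iS_t}\Delta_t\,dt .
\]
Taking $a'=a$ gives $Y^i_0=\varrho^i(a)$. If \eqref{eq:fix} holds, then $\Delta\ge0$ for each deviation of player $i$, so $a$ is a NEP. Conversely, let $a$ be a NEP. By measurable selection, player $i$ has a deviation that minimizes $H_i(t,X_t,Z^i_t,\cdot)$ pointwise against the other's control. For this deviation $\Delta\le0$, and the identity forces $\Delta=0$ a.e. Hence $a_t$ is an equilibrium of the static game, and (A3) gives \eqref{eq:fix}.
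\end{proof}

We shall use the classical $W^{1,2}_p$ theory, with $p>m+2$, for
\begin{equation}\label{eq:lin}
\partial_tw+\tfrac12\Delta w+F\cdot\nabla w+kw+l=0
\end{equation}
with locally bounded Borel coefficients; see \cite[Chapter IV]{LSU} and \cite[Section 2.10]{Kr}. The Dirichlet problem in a cylinder is solvable for continuous data, and It\^o's formula applies to its solution. If $w$ is a bounded solution on $[t,t+\varepsilon^2)\times(x+\bB_\varepsilon)$ and $\varepsilon|F|+\varepsilon^2|k|\le K$ there, then
\begin{equation}\label{eq:int}
|\nabla w(t,x)|\le C_K\big(\varepsilon^{-1}\sup|w|+\varepsilon\sup|l|\big).
\end{equation}
On smaller cylinders, the $W^{1,2}_p$ norm of $w$ and a H\"older norm of $\nabla w$ are bounded in terms of the same quantities.

\begin{lemma}\label{lem:fk}
Let $F,k$ be Borel and $g$ locally Lipschitz, with $|F|\le C\jb x$ and $|k|+|g|\le C\jb x^\gamma$. Let $\E_{t,x}$ refer to the weak solution of $dX_s=F(s,X_s)ds+dW_s$, $X_t=x$, and set
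\begin{equation}\label{eq:fk}
w(t,x)=\E_{t,x}\exp\Big(\int_t^Tk(s,X_s)ds+g(X_T)\Big).
\end{equation}
Then $w$ is continuous on $[0,T]\times\R^m$ and $|\log w|\le C\jb x^\gamma$. For $t<T$, it is a $W^{1,2}_{p,\rm loc}$ solution of \eqref{eq:lin} with $l=0$. Moreover $\nabla w$ is bounded on $[0,T)\times\bB_R$ for every $R$.
\end{lemma}

\begin{proof}
The bound on $\log w$ follows from \eqref{eq:mom}. The solution in $[0,T)\times\bB_n$ with boundary data $e^g$ is given by \eqref{eq:fk} stopped on leaving $\bB_n$. By \eqref{eq:mom} it converges to $w$ locally uniformly, and the interior estimates give the regularity. Finally, let $|x|\le R$ and $\varepsilon=\sqrt{T-t}$. Since $g$ is locally Lipschitz, \eqref{eq:fk} and \eqref{eq:mom} give $|w-e^{g(x)}|\le C_R\varepsilon$ on $[t,T)\times(x+\bB_\varepsilon)$. Apply \eqref{eq:int} to $w-e^{g(x)}$.
\end{proof}

Suppose that $\theta_i\ne0$. For a Borel map $a:[0,T)\times\R^m\to U$, put $V^{i,a}=\theta_i^{-1}\log w$, where $w$ is given by \eqref{eq:fk} with
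\begin{equation}\label{eq:coef}
F=f(t,x,a(t,x)),\qquad k=\theta_ih_i(t,x,a(t,x)),\qquad g=\theta_ig^i .
\end{equation}
By It\^o's formula, $(V^{i,a},\nabla V^{i,a})(t,X_t)$ solves \eqref{eq:bsde} for the control $a(t,X_t)$.

For $\theta_1=\theta_2=1$, existence of a NEP is due to \cite{HM}. We include a short proof, valid for both signs, which provides the form we need.

\begin{proposition}\label{prop:exist}
If $\theta_1\theta_2\ne0$, there is a Borel map $\bar a$ such that $\bar a(t,X_t)$ is a NEP.
\end{proposition}

\begin{proof}
Give $C([0,T)\times\R^m;\R^{2m})$ the topology of locally uniform convergence. For $z$ in this Fr\'echet space, set
\[
a^z(t,x)=a^*(t,x,z(t,x)),\qquad\mathcal Tz=(\nabla V^{1,a^z},\nabla V^{2,a^z}).
\]
The bound $|V^{i,a}|\le C\jb x^\gamma$ is uniform in $a$. The interior estimates thus show that $\mathcal T$ has relatively compact range.

If $z_n\to z$, then $a^{z_n}\to a^z$ pointwise. For each starting point the Girsanov densities converge in probability, hence in $L^1$, since they all have mean one. Together with the uniform bound \eqref{eq:mom}, this gives $V^{i,a^{z_n}}\to V^{i,a^z}$ pointwise. By compactness, $\mathcal Tz_n\to\mathcal Tz$. The Schauder--Tychonoff theorem yields a fixed point $z$, and $\bar a=a^z$ satisfies \eqref{eq:fix}.
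\end{proof}

\section{Uniqueness of the Nash equilibrium point}

\subsection{A gradient estimate}

We first treat a bounded perturbation of the drift $b$. The issue is the dependence of the estimate on the size of the data, with no control on their derivatives.

\begin{lemma}\label{lem:grad}
Let $\lambda\ge e$ and $0\le\beta\le\lambda$. In Lemma \ref{lem:fk}, suppose that $|F-b|\le\beta$, $|k|\le\lambda^2$ and $|g|\le\lambda^2$. Then $\varpi=\log w$ satisfies
\[
|\nabla\varpi(t,x)|\le C\,\Gamma,\qquad\Gamma=\frac\lambda{\sqrt{T-t}}+\lambda\log\lambda+\beta\log^2\lambda,
\]
where $C$ depends only on $m$, $T$ and $C_b$.
\end{lemma}

\begin{proof}
Call a function $\phi$ \emph{$(L,D)$-Lipschitz} if $|\phi(x)-\phi(y)|\le L|x-y|+D$ for all $x,y$. We shall reduce the defect $D$ through dyadic time scales while keeping track of $L$. In Steps 1 and 2, we fix $t_1<t_2\le T$, put $\rho=t_2-t_1$, and assume that $\phi=\varpi(t_2,\cdot)$ is $(L,D)$-Lipschitz. Note that $\phi$ is bounded and continuous.

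\step{1}{The unperturbed equation.}
For $s<t_2$, let $\psi(s,y)=\log\E\,e^{\phi(y+B_{t_2-s})}$. It solves $\partial_s\psi+\frac12\Delta\psi+\frac12|\nabla\psi|^2=0$. By translation invariance, $\psi(s,\cdot)$ is $(L,D)$-Lipschitz. Also, $\psi(s,y)+|y|^2/(2(t_2-s))$ is convex in $y$, being the logarithm of a Laplace transform. Moving a distance $\varkappa>0$ in the direction of the gradient, we get
\[
\varkappa|\nabla\psi(s,y)|-\frac{\varkappa^2}{2(t_2-s)}\le L\varkappa+D .
\]
Optimizing in $\varkappa$ gives $|\nabla\psi(s,y)|\le L+\sqrt{2D/(t_2-s)}$. With $\bar L=L+\sqrt{2D/\rho}$, it follows that
\begin{equation}\label{eq:psi}
\|\nabla\psi(t_1,\cdot)\|_\infty\le\bar L,\qquad\int_{t_1}^{t_2}\|\nabla\psi(s,\cdot)\|_\infty ds\le2\rho\bar L .
\end{equation}

\step{2}{One time step.}
Start $X$ at $(t_1,x)$. Let $\bar x$ solve $\dot{\bar x}_s=b(s,\bar x_s)$ with $\bar x_{t_1}=x$, and put $\hat X_s=X_s-\bar x_s+\bar x_{t_2}$. Fix $t'\in(t_1,t_2)$. Let $\mathbf Q$ be the probability under which $\tilde W=W-\int_{t_1}^\cdot\nabla\psi(s,\hat X_s)ds$ is a Brownian motion up to time $t'$. It\^o's formula gives
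\begin{equation}\label{eq:tilt}
\E_{t_1,x}\exp\Big(\psi(t',\hat X_{t'})+\int_{t_1}^{t'}k(s,X_s)ds\Big)=e^{\psi(t_1,\bar x_{t_2})}\,\E^{\mathbf Q}[e^J],
\end{equation}
where
\[
J=\int_{t_1}^{t'}\Big\{k(s,X_s)+\nabla\psi(s,\hat X_s)\cdot\big(F(s,X_s)-b(s,\bar x_s)\big)\Big\}ds .
\]
Let $N=\sup_{s\in[t_1,t']}|\tilde W_s-\tilde W_{t_1}|$. By \eqref{eq:psi} and Gronwall's lemma, $\sup_{s\le t'}|X_s-\bar x_s|\le C(\rho\beta+\rho\bar L+N)$. Hence
\[
|J|\le\rho\lambda^2+C\rho\bar L(\beta+\rho\bar L+N).
\]
We have $\log\E^{\mathbf Q}[e^{qN}]\le C(q\sqrt\rho+q^2\rho)$ for $q\ge0$, and $\rho^{3/2}\bar L\le\rho(1+\rho\bar L^2)$. Therefore
\[
\big|\log\E^{\mathbf Q}[e^J]\big|\le\log\E^{\mathbf Q}[e^{|J|}]\le C\rho(\lambda^2+\beta\bar L+\rho\bar L^2).
\]
As $t'\uparrow t_2$, the left side of \eqref{eq:tilt} tends to $w(t_1,x)$, by bounded convergence and the Markov property. So the last bound also holds for $|\varpi(t_1,x)-\psi(t_1,\bar x_{t_2})|$. The map $x\mapsto\bar x_{t_2}$ is $e^{C_b\rho}$-Lipschitz. Consequently $\varpi(t_1,\cdot)$ is $(L',D')$-Lipschitz, with
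\begin{equation}\label{eq:onestep}
L'=e^{C_b\rho}\big(L+\sqrt{2D/\rho}\big),\qquad D'=C\rho\big(\lambda^2+\beta L'+\rho L'^2\big).
\end{equation}

\step{3}{Iteration.}
Fix $t<T$, and put $\rho_j=2^{-j}(T-t)$ and $s_j=t+\rho_j$. Thus $s_0=T$ and $s_{j-1}-s_j=\rho_j$. Let $n$ be the least integer with $\rho_n\le\Gamma^{-2}$. Since $\lambda^2\le(T-t)\Gamma^2\le C\lambda^2\log^4\lambda$, we have
\[
1\le n\le C\log\lambda,\qquad\tfrac12\Gamma^{-2}<\rho_n\le\Gamma^{-2}.
\]
Starting from $(L_0,D_0)=(0,2\lambda^2)$, formula \eqref{eq:onestep} gives pairs $(L_j,D_j)$ such that $\varpi(s_j,\cdot)$ is $(L_j,D_j)$-Lipschitz. We have $L_1\le C\lambda(T-t)^{-1/2}$. For $1\le j<n$, using $\sqrt{\beta L_j}\le L_j/n+n\beta$,
\[
L_{j+1}\le e^{C_b\rho_{j+1}}\Big(L_j+C\sqrt{\lambda^2+\beta L_j+\rho_jL_j^2}\Big)\le\Big(1+C\sqrt{\rho_j}+\frac Cn\Big)L_j+C(\lambda+n\beta).
\]
The product over $j<n$ of the factors multiplying $L_j$ is bounded by a constant. Thus
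\[
L_n\le C(L_1+n\lambda+n^2\beta)\le C\Gamma .
\]
Since $\beta\le\lambda\le\Gamma$, \eqref{eq:onestep} then gives $D_n\le C$.

\step{4}{The last scale.}
Put $\varepsilon=\sqrt{\rho_n}$, and let $\bar x$ now be the integral curve of $b$ through $(t,x)$. On $[t,s_n)\times\bB_\varepsilon$ define
\[
\tilde w(s,y)=w(s,\bar x_s+y)/w(s_n,\bar x_{s_n}).
\]
If $X$ starts at $(s,\bar x_s+y)$, then $|X_{s_n}-\bar x_{s_n}|\le C(\varepsilon+N)$, where $N$ is the maximal displacement of $W$ on $[s,s_n]$. Step 3 gives
\[
|\varpi(s_n,X_{s_n})-\varpi(s_n,\bar x_{s_n})|\le C(1+N/\varepsilon).
\]
Also $\lambda^2\varepsilon^2\le1$. Hence $C^{-1}\le\tilde w\le C$. The function $\tilde w$ solves \eqref{eq:lin} with $l=0$, a potential bounded by $\varepsilon^{-2}$, and the drift $F(s,\bar x_s+y)-b(s,\bar x_s)$, which is bounded by $C_b\varepsilon+\beta\le C/\varepsilon$. By \eqref{eq:int},
\[
|\nabla\varpi(t,x)|=|\nabla\tilde w(t,0)|/\tilde w(t,0)\le C/\varepsilon\le C\Gamma .\qedhere
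\]
\end{proof}

\begin{corollary}\label{cor:grad}
Assume (A1), (A2), $2\alpha<\gamma<2$ and $\theta_i\ne0$. Then, uniformly over Borel maps $a$,
\[
|\nabla V^{i,a}(t,x)|\le C\jb x^{\gamma/2}\big((T-t)^{-1/2}+\log(e\jb x)\big).
\]
\end{corollary}

\begin{proof}
Fix $(t,x)$, put $R=\jb x$, and let $w$ correspond to \eqref{eq:coef}. By \eqref{eq:mom}, there is a constant $K\ge3$ such that a diffusion with drift bounded as in (A1), started in $\bB_{R+1}$, can leave $\bB_{KR}$ only if its Brownian motion moves a distance $R$. Compose $F-b$, $k$ and $g$ with the projection onto the closure of $\bB_{KR}$, leaving $b$ unchanged. Let $\hat w$ be the resulting function \eqref{eq:fk}.

Lemma \ref{lem:grad} applies to $\hat w$ with $\beta=CR^\alpha$ and $\lambda=C'R^{\gamma/2}$, for $C'$ large. Since $2\alpha<\gamma$, we have $\beta\log^2\lambda\le C\lambda$. So $\nabla\log\hat w(t,x)$ obeys the asserted bound.

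The two diffusions have the same law until they leave $\bB_{KR}$. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, there is $c>0$ such that
\[
|w-\hat w|\le Ce^{CR^\gamma-cR^2}\quad\text{on }[0,T]\times\bB_{R+1}.
\]
On this set $w$ and $\hat w$ solve the same linear equation. Apply \eqref{eq:int} with $\varepsilon=\min(\sqrt{T-t},R^{-1})$, and use $w(t,x)\ge e^{-CR^\gamma}$ and $\gamma<2$. This gives
\[
\hat w(t,x)\le Cw(t,x),\qquad|\nabla(w-\hat w)(t,x)|\le C(T-t)^{-1/2}w(t,x),
\]
and the result follows.
\end{proof}

\subsection{Uniqueness for the BSDE \eqref{eq:bsde}--\eqref{eq:fix}}

The bound just obtained is too large for a global exponential weight, and its square is not integrable at $T$. The next lemma handles both difficulties with a moving boundary.

\begin{lemma}\label{lem:osgood}
Let $\omega:[1,\infty)\to(0,\infty)$ be nondecreasing and $C^1$, with $\omega(r)\ge r$ and $\int_1^\infty dr/\omega(r)=\infty$. Let $\Lambda\ge0$ be a progressively measurable process such that, for every $R$,
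\[
\Lambda_t\le\frac{\omega(\jb{X_t})}{\sqrt{T-t}},\qquad\Lambda_t\le C_R\ \text{ on }\{\jb{X_t}\le R\}.
\]
Let $\Phi$ be an It\^o process whose drift is at least $-\Lambda_t^2\Phi_t$. If $\Phi_T=0$ and $0\le\Phi_t\le e^{K\jb{X_t}^2}$ for some $K\ge1$, then $\Phi\equiv0$.
\end{lemma}

\begin{proof}
After multiplying $\omega$ by a constant, we may assume $\omega(r)\ge2K\sqrt{2T}\,r$. Fix a large $R_0$. Choose $\varepsilon\in(0,T]$ so small that
\[
\Lambda_t\le2\omega(\jb{X_t})(T-t+\varepsilon)^{-1/2}\quad\text{on }\{\jb{X_t}\le R_0\}.
\]
This is possible by the first hypothesis on $\Lambda$ when $T-t\ge\varepsilon$, and by the second when $T-t<\varepsilon$. Define increasing functions $R$ and $\mu$ on $[0,T]$ by
\[
R(T)=R_0,\qquad R'=(m+3)\mu,\qquad\mu(t)=2\omega(R(t))(T-t+\varepsilon)^{-1/2}.
\]
Whatever the value of $\varepsilon$, we have
\[
\int_{R(t)}^{R_0}\frac{dr}{\omega(r)}\le4(m+3)\sqrt T .
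\]
So for large $R_0$ the solution exists on $[0,T]$, and $R(0)\to\infty$ as $R_0\to\infty$. Note that $\mu\ge4KR\ge1$. Set
\[
\Psi(t,x)=\exp\big(KR(t)^2-\mu(t)(R(t)-\jb x)\big).
\]
Where $\jb x\le R(t)$, we have
\[
\frac{\partial_t\Psi}\Psi\le(2KR-\mu)R'\le-\frac{m+3}2\mu^2,\qquad\frac{\Delta\Psi}{2\Psi}\le\frac{\mu^2+m\mu}2\le\frac{m+1}2\mu^2 .
\]
Thus $\partial_t\Psi+\frac12\Delta\Psi+\mu^2\Psi\le0$ there.

Let $\tau=\inf\{t:\jb{X_t}\ge R(t)\}\wedge T$. Up to time $\tau$ we have $\Lambda_t\le\mu(t)$, so $e^{\int_0^t\mu^2}(\Phi_t-\Psi(t,X_t))$ is a bounded submartingale on $[0,\tau]$. It is nonpositive at $\tau$, because either $\Phi_\tau=0$ or $\Psi(\tau,X_\tau)=e^{K\jb{X_\tau}^2}$. Hence $\Phi_t\le\Psi(t,X_t)$ for $t\le\tau$. On the event $\{\sup_t\jb{X_t}\le R(0)/2\}$, this gives $\sup_t\Phi_t\le e^{-KR(0)^2}$. Let $R_0\to\infty$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:unique}
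Let $m\ge1$ and $1<\gamma<2$, and assume (A1)--(A3). If
\[
\theta_1\theta_2\ne0\qquad\text{and}\qquad\gamma+4\alpha\le2,
\]
then the game has exactly one NEP in $\cM$, and this NEP is Markovian.
\end{theorem}

\begin{proof}
Let $\bar a$ be the NEP of Proposition \ref{prop:exist}, with solution $(\bar Y^i_t,\bar Z^i_t)=(V^{i,\bar a},\nabla V^{i,\bar a})(t,X_t)$. Let $a$ be any NEP, with a solution $(Y,Z)$. Put $y=Y-\bar Y$ and $z=Z-\bar Z$. We use no estimate on $Z$.

\step{1}{The equation for the difference.}
Write $r_t=\jb{X_t}$ and $\Lambda_t=r_t+r_t^{2\alpha}|\bar Z_t|$. Subtracting the equations \eqref{eq:bsde}, and omitting the arguments $(t,X_t)$, we get
\[
dy^i=-\Big(\frac{\theta_i}2|z^i|^2+\epsilon^i\Big)dt+z^idB,\qquad
\epsilon^i=z^i\cdot\big(\theta_i\bar Z^i+f(a)\big)+H_i(\bar Z^i,a)-H_i(\bar Z^i,\bar a).
\]
By \eqref{eq:fix}, (A3) and compactness of $U$, we have $d(a,\bar a)\le C\min(1,r^\alpha|z|)$. By (A1) and (A2), $H_i(\bar Z^i,\cdot)$ is Lipschitz with constant $C(r^\alpha|\bar Z|+r^{1-\alpha})=Cr^{-\alpha}\Lambda$. Since $|f|\le Cr$, it follows that
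\begin{equation}\label{eq:err}
|\epsilon^i|\le C\Lambda\big(|z^i|+\min(1,|z|)\big).
\end{equation}

\step{2}{A Lyapunov function.}
Let $\kappa=2+2\max_i|\theta_i|$ and $\varphi(y)=\cosh(\kappa y)-1$. Then
\[
\tfrac12\big(\varphi''-|\theta_i||\varphi'|\big)\ge1+\varphi,\qquad|\varphi'|\le\kappa\sqrt{2\varphi(1+\varphi)},\qquad|\varphi'|\le\kappa\big(\varphi+\sqrt{2\varphi}\big).
\]
Below, $\varphi$ and $\varphi'$ are evaluated at $y^i$. By the first inequality, the drift of $\varphi(y^i)$ is at least $(1+\varphi)|z^i|^2-|\varphi'||\epsilon^i|$. The other two, with Young's inequality and $\Lambda\ge1$, give
\begin{align*}
C\Lambda|\varphi'||z^i|&\le\tfrac12(1+\varphi)|z^i|^2+C'\Lambda^2\varphi,\\
C\Lambda|\varphi'|\min(1,|z|)&\le C\kappa\Lambda\big(\varphi+\sqrt{2\varphi}\,|z|\big)\le\tfrac14|z|^2+C'\Lambda^2\varphi .
\end{align*}
Use \eqref{eq:err} and sum over $i=1,2$. The drift of $\Phi=\varphi(y^1)+\varphi(y^2)$ is then at least $-C\Lambda^2\Phi$. Moreover $\Phi_T=0$, and $\Phi_t\le e^{Kr_t^2}$ for some $K\geq1$, because $|y_t|\le Cr_t^\gamma$.

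\step{3}{Conclusion.}
The hypotheses imply $2\alpha<\frac12<\gamma$ and $2\alpha+\gamma/2\le1$. Corollary \ref{cor:grad} therefore gives
\[
\Lambda_t\le C\,\frac{r_t\log(er_t)}{\sqrt{T-t}} .
\]
By Lemma \ref{lem:fk}, $\Lambda_t$ is bounded on each set $\{r_t\le R\}$. Lemma \ref{lem:osgood}, applied to a constant multiple of $\Lambda$ with $\omega(r)=Cr\log(er)$, yields $\Phi\equiv0$. Hence $y=0$, then $z=0$, and $a=\bar a$ by \eqref{eq:fix}.
\end{proof}

\section{Multiplicity of Nash equilibrium points}

\subsection{Sharpness of the conditions}

Let $m=2$. Larger dimensions are obtained by adding coordinates that have no drift and do not enter the coefficients. Write $\theta=\theta_1$, and put
\[
\nu=\gamma/2\ \text{ if }\theta\ne0,\qquad\nu=0\ \text{ if }\theta=0 .
\]
With $r=\jb x$, define the smooth functions
\[
\eta=x_2r^{-\nu},\qquad S=r^\gamma\sin\eta,\qquad A=r^{\alpha+\nu-\gamma}(\partial_2S,-\partial_1S),\qquad A'=-r^{\alpha+\nu-\gamma}\nabla S .
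\]
Take $U_1=U_2=[-1,1]$, $b=0$, and
\begin{equation}\label{eq:game}
\begin{gathered}
f=uA(x)+vA'(x),\qquad g^1=S,\qquad g^2=0,\\
h_1=\tfrac12u^2-\tfrac12\Delta S-\tfrac\theta2|\nabla S|^2,\qquad h_2=\tfrac12(v-u)^2 .
\end{gathered}
\end{equation}
Player 2 wishes to imitate player 1, and the imitation affects player 1 through the state.

Since $0\le\nu<1$, we have $|\nabla\eta|\le Cr^{-\nu}$ and $|\Delta\eta|\le Cr^{-\nu-1}$. Thus $|\nabla S|\le Cr^{\gamma-\nu}$, and
\[
|A|+|A'|\le Cr^\alpha,\qquad|\Delta S|+|\theta||\nabla S|^2\le Cr^\gamma .
\]
Let $\Pi$ be the projection onto $[-1,1]$. The unique static equilibrium is
\[
u^*=-\Pi(A\cdot z^1),\qquad v^*=\Pi(u^*-A'\cdot z^2).
\]
So (A1)--(A3) hold.

We look for equilibria with $Y^2=0$, $Z^2=0$ and $Y^1_t=S(X_t)+w(t,X_t)$. Since $A\cdot\nabla S=0$, the controls are then $u=v=-\Pi(A\cdot\nabla w)$. Put
\[
\chi=-A'\cdot\nabla S=r^{\gamma-\nu-\alpha}|A|^2 .
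\]
The equation for player 1 becomes $\cN[w]=0$, $w(T,\cdot)=0$, where
\begin{equation}\label{eq:N}
\begin{aligned}
\cN[w]={}&\partial_tw+\tfrac12\Delta w+\theta\nabla S\cdot\nabla w+\tfrac\theta2|\nabla w|^2\\
&+\Pi(A\cdot\nabla w)\Big[\chi-(A+A')\cdot\nabla w+\tfrac12\Pi(A\cdot\nabla w)\Big].
\end{aligned}
\end{equation}
By It\^o's formula and Proposition \ref{prop:bsde}, each classical solution with $|w|\le Cr^\gamma$ and locally bounded gradient gives a Markovian NEP with $\varrho^1=S(x_0)+w(0,x_0)$. One solution is $w=0$. The following barrier produces others.

\begin{lemma}\label{lem:barrier}
Suppose that $2\delta:=2\alpha+\gamma-\nu-1>0$. There is a bounded nonnegative $C^2$ function $\phi$ on $[0,T]\times\R^2$, not identically zero, such that $\phi(T,\cdot)=0$ and
\[
\cN[\phi]\ge0\ge\cN[-\phi].
\]
\end{lemma}

\begin{proof}
For $M\ge1$, set
\[
s(t,x)=T-t-M(r^{-\delta}+\eta^2),\qquad\mathcal O=\{s>0,\ x_1>0\}.
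\]
The set $\mathcal O$ is nonempty. Where $s\ge0$, we have $r^\delta\ge M/T$ and $\eta^2\le T/M$. For $M$ large this implies $|\eta|\le1$, so $|x_2|\le r^\nu$ and $|x_1|\ge r/2$. Hence the function $\phi=\varepsilon s^3\mathbf 1_{\mathcal O}$ is $C^2$, vanishes at $t=T$, and is bounded by $\varepsilon T^3$. Off $\mathcal O$ it vanishes together with its derivatives of order at most two, so that $\cN[\pm\phi]=0$ there.

We now work in $\mathcal O$, with constants independent of $M$ and $\varepsilon$. A direct computation gives
\[
A\cdot\nabla r=r^{\alpha-1}x_1\cos\eta,\qquad A\cdot\nabla\eta=-\gamma r^{\alpha-2}x_1\sin\eta .
\]
The first identity and $|\nabla r|\le1$ show that $|A|\ge r^\alpha/4$. Thus $\chi\ge r^{\alpha+\gamma-\nu}/16\geq 1/16$. The two identities together give
\[
A\cdot\nabla s=Mr^{\alpha-2}x_1\big(\delta r^{-\delta}\cos\eta+2\gamma\eta\sin\eta\big),\qquad\tfrac14M\delta r^{\alpha-1-\delta}\le A\cdot\nabla s\le CM .
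\]
By the definition of $\delta$,
\begin{equation}\label{eq:fast}
\chi\,A\cdot\nabla s\ge\frac{M\delta}{64}r^\delta\ge\frac{M^2\delta}{64T}.
\end{equation}
On the other hand, $|\nabla s|\le CMr^{-\nu}$ and $|\Delta s|\le CM$. Also $|\theta\nabla S\cdot\nabla s|\le CM$, since $\gamma=2\nu$ when $\theta\ne0$.

Let $w=\pm\phi$. Given $M$, we can choose $\varepsilon$ so small that on $\mathcal O$
\[
|\nabla w|\le1,\qquad|A\cdot\nabla w|\le\tfrac1{32},\qquad|(A+A')\cdot\nabla w|\le C\varepsilon Mr^{\alpha-\nu}\le\tfrac14\chi .
\]
Then $\Pi(A\cdot\nabla w)=A\cdot\nabla w$, and the bracket in \eqref{eq:N} is at least $\chi/2$. Using \eqref{eq:fast}, we obtain
\[
\pm\cN[\pm\phi]\ge3\varepsilon s^2\Big(-CM+\frac{M^2\delta}{128T}\Big)+3\varepsilon s|\nabla s|^2 .
\]
This is nonnegative if $M$ was chosen large enough.
\end{proof}

We recall some facts from \cite[Chapter V]{LSU} on the equation $\partial_tw+\frac12\Delta w+\mathcal H(x,\nabla w)=0$. Assume that $\mathcal H$ is locally Lipschitz and that $|\mathcal H(x,p)|\le C_R(1+|p|^2)$ for $|x|\le R$. For $C^2$ data on the lateral and terminal boundary of $Q_n=[0,T)\times\bB_n$, there is a classical solution, continuous on the closure, and the comparison principle holds in $Q_n$. Moreover, suppose that $w_n$ are solutions in $Q_n$, $n\to\infty$, which vanish at time $T$ and are locally uniformly bounded. Then a subsequence converges locally uniformly on $[0,T]\times\R^2$ to a classical solution whose gradient is bounded on each $[0,T)\times\bB_R$.

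\begin{theorem}\label{th:many}
Let $m\ge2$, $T>0$, $x_0\in\R^m$, $0\le\alpha\le1$, $0\le\gamma<2$ and $\theta_1,\theta_2\in\R$. Assume that either
\[
\theta_1\ne0\ \text{ and }\ \gamma+4\alpha>2,\qquad\text{or}\qquad\theta_1=0\ \text{ and }\ \gamma+2\alpha>1 .
\]
Then the smooth game \eqref{eq:game} satisfies (A1)--(A3), and there is $c>0$ such that every number in $[S(x_0)-c,S(x_0)+c]$ is the cost of player 1 at some Markovian NEP.
\end{theorem}

\begin{proof}
In both cases $\delta>0$, so Lemma \ref{lem:barrier} applies. For $q\in[-1,1]$, let $w_{n,q}$ solve $\cN[w]=0$ in $Q_n$ with boundary data $q\phi$. Constants are solutions, and adding a constant preserves the equation. Comparison therefore gives
\[
|w_{n,q}|\le\|\phi\|_\infty,\qquad|w_{n,q}-w_{n,q'}|\le|q-q'|\,\|\phi\|_\infty,\qquad w_{n,1}\ge\phi,\qquad w_{n,-1}\le-\phi .
\]
Fix $n_0>|x_0|$ such that $\phi\not\equiv0$ on $Q_{n_0}$. The Hamiltonian in \eqref{eq:N} is locally Lipschitz and vanishes at $\nabla w=0$. Thus $w_{n_0,\pm1}$ solve linear equations with locally bounded drift and no zero-order term. The strong maximum principle shows that
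\[
c:=\min\{w_{n_0,1}(0,x_0),\,-w_{n_0,-1}(0,x_0)\}>0 .
\]
For $n\ge n_0$, comparison in $Q_{n_0}$ yields
\begin{equation}\label{eq:c}
w_{n,1}(0,x_0)\ge c,\qquad w_{n,-1}(0,x_0)\le-c .
\end{equation}
Given $c'\in[-c,c]$, continuity in $q$ provides $q_n$ with $w_{n,q_n}(0,x_0)=c'$. A subsequence of $w_{n,q_n}$ converges to a bounded solution of $\cN[w]=0$ with $w(T,\cdot)=0$ and $w(0,x_0)=c'$. The corresponding NEP has cost $S(x_0)+c'$.
\end{proof}

Exchanging the players if necessary, we obtain from Theorems \ref{th:unique} and \ref{th:many}:

\begin{corollary}\label{cor:iff}
Fix $m\ge2$, $T>0$, $x_0\in\R^m$, $1<\gamma<2$, $0\le\alpha\le1$ and $\theta_1,\theta_2\in\R$. Every game satisfying (A1)--(A3) has a unique NEP if and only if $\theta_1\theta_2\ne0$ and $\gamma+4\alpha\le2$.
\end{corollary}

\begin{remark}\rm
Linear growth of the controlled drift is by itself enough to produce multiplicity. For $\alpha=1$ and $\gamma=0$, the game \eqref{eq:game} has $g^2=0$, $h_2=\frac12(v-u)^2$ and
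\[
f=\jb x\cos x_2\;(u,-v),\qquad g^1=\sin x_2,\qquad h_1=\tfrac12\big(u^2+\sin x_2-\theta_1\cos^2x_2\big).
\]
Its costs are bounded together with all their derivatives. It has a continuum of NEPs for every $\theta_1,\theta_2$ and every $T>0$.
\end{remark}

\subsection{Discontinuity at risk neutrality}

We now keep the coefficients fixed and let only the risk parameters vary.

\begin{theorem}\label{th:jump}
Let $m\ge2$, $T>0$, $x_0\in\R^m$ and $1<\gamma<2$. Take the coefficients \eqref{eq:game} with $\alpha=\nu=\theta=0$, so that the drift is bounded and $S=r^\gamma\sin x_2$. There is $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $\theta_1=0$, every number in $[S(x_0)-c,S(x_0)+c]$ is an equilibrium cost of player 1.
\item[(ii)] If $\theta_1\theta_2\ne0$, there is a unique NEP $a$, and
\[
\varrho^1(a)\ge S(x_0)+c\ \text{ if }\theta_1>0,\qquad\varrho^1(a)\le S(x_0)-c\ \text{ if }\theta_1<0 .
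\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Theorem \ref{th:many}. We keep the objects $\cN$, $\phi$, $w_{n,q}$ and $c$ from its proof, with $\theta=0$. Uniqueness in (ii) is Theorem \ref{th:unique}. It remains to construct a NEP that satisfies the stated inequality.

For a risk parameter $\theta_1\ne0$, the equation for $w$ is
\begin{equation}\label{eq:Ntheta}
\cN[w]+\tfrac{\theta_1}2|\nabla S+\nabla w|^2=0 .
\end{equation}
Suppose that $\theta_1>0$, and let $\tilde w_n$ solve \eqref{eq:Ntheta} in $Q_n$ with boundary data $\phi$. The function $w_{n,1}$ is a subsolution, so \eqref{eq:c} gives $\tilde w_n(0,x_0)\ge c$ for $n\ge n_0$.

The function $\exp(\theta_1(S+\tilde w_n))$ solves \eqref{eq:lin} with $l=0$, $F=f(x,u,u)$ and $k=\theta_1h_1(x,u,u)$, where $u=-\Pi(A\cdot\nabla\tilde w_n)$. The Feynman--Kac formula in $Q_n$ and \eqref{eq:mom} give $|\tilde w_n|\le C_{\theta_1}r^\gamma$, uniformly in $n$. A subsequence therefore converges to a solution $w$ of \eqref{eq:Ntheta} with
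\[
w(T,\cdot)=0,\qquad|w|\le C_{\theta_1}r^\gamma,\qquad w(0,x_0)\ge c .
\]
By Proposition \ref{prop:bsde} it defines a NEP, whose cost is $S(x_0)+w(0,x_0)$. For $\theta_1<0$, use the boundary data $-\phi$ and the supersolution $w_{n,-1}$.
\end{proof}

\begin{remark}\rm
By \eqref{eq:mom}, the second derivative of $\theta\mapsto\log\E^a[e^{\theta G^1_a}]$ is bounded on $[-1,1]$, uniformly in $a$. Hence
\[
\sup_{a\in\cM}\big|\varrho^1(a)-\E^a[G^1_a]\big|\le C|\theta_1|\qquad\text{for }|\theta_1|\le1 .
\]
The criteria in Theorem \ref{th:jump} thus converge uniformly as $\theta_1\to0$. The jump comes from a change in the equilibrium controls, and the expected cost at equilibrium jumps as well.
\end{remark}

\begin{remark}\rm
Corollary \ref{cor:iff} concerns a class of games, and a particular game beyond the threshold may still have a unique NEP. Our examples use two space dimensions and the term $uv$ in $h_2$. We do not determine the sharp threshold for $m=1$, or for control costs that depend only on the player's own control; Theorem \ref{th:unique} applies in both cases. The proof of Lemma \ref{lem:grad} uses translation invariance of the noise, and does not cover the state-dependent diffusion matrices allowed in \cite{HM}.
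\end{remark}

\end{document}
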